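\documentclass{amsart}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}

\begin{document}
\title{Exact Criteria For The Exchange Value Of A Transport System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent The exchange value of Xia and Xu measures what consumers gain by trading goods in transit while the load on every edge of a transport system stays fixed. This paper determines when that value is positive. For differentiable, strictly convex preferences and an interior initial plan, it is positive if and only if one product of price differences exceeds another around some ring of consumers. We find the exact length of the rings that must be examined. It is two on cycle-free systems, and is unbounded already for four goods. We also identify the topological condition under which the value is positive for almost all prices. It replaces a dimension criterion of Xia and Xu, which fails as stated. Finally, under a curvature assumption, we determine the value up to constant factors and obtain sharp exponents for its decay.
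\end{abstract}
\maketitle

\section{Introduction}

When shipping in bulk is cheaper than shipping separately, efficient routes merge and later split. Ramified optimal transportation (e.g. \cite{gilbert}, \cite{xia}, \cite{book}) studies the networks that arise in this way. Xia and Xu \cite{XX} observed that merging has a second benefit: consumers whose orders travel together can trade them on the way, at no cost to the carrier. They called the largest resulting gain the \textit{exchange value} $\V(G)$ of the transport path $G$.

The two theorems of \cite{XX} are sufficient conditions for $\V(G)>0$, in an economy with $k$ goods, $\ell$ consumers and an interior initial plan. The \textit{price criterion} \cite[Theorem 3.2]{XX} asks for two consumers and two goods such that the routes cross and the two consumers see the two prices in opposite orders. The \textit{dimension criterion} \cite[Theorem 3.1]{XX} asks for suitably concave homogeneous utilities and for
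\begin{equation}
k+\ell<N(G)+\chi(G), \label{old}
\end{equation}
where $N(G)$ is the number of source-consumer pairs joined by a route and $\chi(G)$ is the Euler characteristic. Later work has treated allocation and payoff problems on ramified networks (\cite{XX2}, \cite{XX3}) and decompositions of a path that are compatible with maps and plans \cite{XS}. We know of no later sharpening of the two criteria.

To see what the price criterion leaves out, let three goods pass through one junction to two consumers, who face the prices $(1,2,3)$ and $(1,2,4)$. The orders agree, so no swap of two goods helps them both. Now let the first consumer hand over $3\varepsilon$ units of good 1 and $2\varepsilon$ units of good 3 in return for $5\varepsilon$ units of good 2. No load changes, and each bundle rises by $\varepsilon$ in value at its owner's prices. Hence both consumers gain when $\varepsilon$ is small. Agreement of the orders is a common situation, since it occurs whenever local prices are distinct base prices plus small delivery fees.

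In this article we give necessary and sufficient conditions in place of both criteria. Theorem \ref{main} shows that, for differentiable and strictly convex preferences and an interior plan, $\V(G)>0$ exactly when
\begin{equation}
\prod_{s=1}^{t}\bigl(p_{i_sj_s}-p_{i_s'j_s}\bigr)^+>\prod_{s=1}^{t}\bigl(p_{i_sj_{s+1}}-p_{i_s'j_{s+1}}\bigr)^+ \label{ring}
\end{equation}
for some ring of consumers $j_1,\dots,j_t,j_{t+1}=j_1$ in which $j_s$ and $j_{s+1}$ are able to swap the goods $i_s$ and $i_s'$. Here $p_{ij}$ is the price of good $i$ for consumer $j$, and $x^+=\max(x,0)$. The sufficiency needs no strict convexity and contains the price criterion. The theorem also gives, for every $G$, the exact bound on the length $t$.

The dimension criterion is false as stated (Example \ref{counter}). Theorem \ref{threshold} shows that $\V(G)>0$ for almost all prices if and only if
\begin{equation}
\beta(G):=N(G)+\chi(G)-k-2\ell+c(G)>0, \label{beta}
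\end{equation}
where $c(G)$ is the number of classes of consumers connected by possible swaps. Otherwise, for independent prices with a common atomless law, the value vanishes with probability exactly $2^{k+\ell-N(G)-\chi(G)}$.

Our method is to rewrite a transport path as an exchange economy with $k-\chi(G)$ markets, each open only to the consumers downstream of a junction. This lets us adapt several older ideas. Products along trading cycles characterize Pareto optimality in fair division with additive utilities (\cite{barbanel}, \cite[Lemma 2.1]{SS}). Cycle conditions also govern rank-one matrix completion (see \cite{KKKR}). The reduction to chordless cycles is familiar from toric ideals of bipartite graphs \cite{OH}, and the description of limits of factorizable arrays by binomial equations appears in \cite{GMS}. The number of traders needed for an improvement in a single unrestricted market is studied in \cite{feldman}, \cite{madden}, \cite{GJPW} and \cite{GS}. We prove the versions that we need.

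Section 2 recalls the model. Section 3 constructs the markets and proves the two criteria. Section 4 turns from the sign of $\V(G)$ to its size. Under a curvature assumption, it shows that $\V(G)$ lies between constant multiples of $\delta^2$ and $\delta^{2^{2-\ell}}$, where $\delta$ measures the distance to the prices with zero value, and that both exponents are optimal. It also shows that, for uniformly random prices, the probability of $\V(G)\le\varepsilon$ has exact order $\varepsilon^{\beta(G)/2}$.

The following notation is used throughout:
\begin{itemize}
\item $\mathbf{1}_i$: the $i$th coordinate vector of $\R^k$.
\item $q_j$, $p_j$, $d_j$: the $j$th columns of $k\times\ell$ matrices $q$, $p$, $d$.
\item $\phi_j$: the gain of consumer $j$, see (\ref{gain}).
\item $I(v)$, $J(v)$: the goods that can reach a vertex $v$, and the consumers that can be reached from it.
\item $D$: the space of exchanges, see (\ref{D}).
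\item $M$, $B$, $\theta(G)$: the markets, the market graph and the bound on ring length, see Section \ref{structures}.
\item $a=(a_{ej})$, $Z$: the price labels and the set of factorizable labels, see (\ref{labels}) and (\ref{Z}).
\end{itemize}

\section{Consumers and Transport Paths}

\subsection{Consumers}

We use the model of \cite{XX}. Good $i\in\{1,\dots,k\}$ is supplied at $x_i$, and consumer $j\in\{1,\dots,\ell\}$ lives at $y_j$. These are distinct points of a compact convex set in a Euclidean space. Consumer $j$ has wealth $w_j>0$, prices $p_j\in\R^k_{++}$ and a continuous concave utility $u_j:\R^k_+\to\R$. The utility is increasing, in the sense that it is nondecreasing in each coordinate and grows strictly when all coordinates do. Her initial bundle $\bar q_j$ maximizes $u_j$ subject to $p_j\cdot q_j\le w_j$. These data form an \textit{economy}.

The cheapest way for her to be as well off as with a bundle $q_j$ costs
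\[
S_j(q_j)=\min\{p_j\cdot \xi : \xi\in\R^k_+,\ u_j(\xi)\ge u_j(q_j)\}.
\]
When $\bar q_j+h\ge0$, her \textit{gain} from the net trade $h$ is
\begin{equation}
\phi_j(h)=S_j(\bar q_j+h)-S_j(\bar q_j). \label{gain}
\end{equation}
The next facts are standard.

\begin{lemma}\label{basic}
The gain $\phi_j(h)$ has the same sign as $u_j(\bar q_j+h)-u_j(\bar q_j)$, and $\phi_j(h)\le p_j\cdot h$.
\end{lemma}

\begin{proof}
The number $S_j(q_j)$ depends only on $u_j(q_j)$. If $u_j(q_j')>u_j(q_j)$, a minimizer for $q_j'$ is nonzero, and it can be shrunk slightly while its utility stays above $u_j(q_j)$. So $S_j(q_j')>S_j(q_j)$, which gives the first claim. A bundle $\xi$ with $u_j(\xi)\ge u_j(\bar q_j)$ costs at least $w_j$, since otherwise raising all its coordinates would contradict the choice of $\bar q_j$. Hence $S_j(\bar q_j)=p_j\cdot\bar q_j=w_j$. The second claim now follows from $S_j(q_j)\le p_j\cdot q_j$.
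\end{proof}

\subsection{Transport Paths}

Put $m_i=\sum_j\bar q_{ij}$ and $n_j=\sum_i\bar q_{ij}$, and assume $m_i>0$ for all $i$. We have no need to normalize the total mass. A \textit{transport path} is a finite directed graph $G$ with positive edge weights $w(e)$ whose boundary, as a $1$-chain, is $\sum_jn_j\delta_{y_j}-\sum_im_i\delta_{x_i}$. An edge $e$ runs from $e^-$ to $e^+$. Isolated vertices are discarded, and $\chi(G)=|V(G)|-|E(G)|$. We call $G$ \textit{cycle-free} if its underlying undirected graph is a forest.

Following \cite{XX}, we assume that at most one directed curve leads from $x_i$ to $y_j$. Curves that revisit a vertex are counted here, so that two curves through a common vertex can always be spliced. When the curve exists, it is called a \textit{route} and denoted by $g_{ij}$. The number of routes is $N(G)$.

\begin{definition}[\cite{xia}, \cite{XX}]
A plan $q\in\R_+^{k\times\ell}$ is \textit{compatible} with $G$ if it vanishes on pairs without a route and $\sum_{i,j}q_{ij}g_{ij}=G$ as $1$-chains.
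\end{definition}

We always suppose that $\bar q$ is compatible with $G$. Then every edge lies on a route. Consequently there is at most one directed curve from any vertex to any other, and there is no directed cycle. Undirected cycles are allowed.

It is convenient to attach a new edge of weight $m_i$ leading into each source and a new edge of weight $n_j$ leading out of each consumer, and to move the names $x_i$, $y_j$ to the new endpoints. This changes neither the compatible plans nor $N(G)$ nor $\chi(G)$. Thus we may assume that all $x_i$ and $y_j$ have degree one.

For a vertex $v$, let $I(v)$ be the set of $i$ with a directed curve from $x_i$ to $v$, and let $J(v)$ be the set of $j$ with a directed curve from $v$ to $y_j$. Curves of length zero are allowed. Write $I_j=I(y_j)$ and $J(e)=J(e^+)$. The \textit{hub} is the path in which all sources and consumers are joined directly to one central vertex.

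\section{Positivity Of The Exchange Value}

\subsection{Exchanges and Their Value}

An \textit{exchange} is an element of
\begin{equation}
D=\Bigl\{d\in\R^{k\times\ell} : d_{ij}=0\text{ for }i\notin I_j,\ \ \sum_{i,j}d_{ij}g_{ij}=0\Bigr\}. \label{D}
\end{equation}
Its \textit{participants} are the consumers with $d_j\ne0$. The compatible plans are the nonnegative matrices $\bar q+d$ with $d\in D$. We call $d\in D$ \textit{feasible} if $\bar q+d\ge0$ and $\phi_j(d_j)\ge0$ for every $j$. By Lemma \ref{basic}, the exchange value of \cite[Definition 3.2]{XX} is
\begin{equation}
\V(G)=\max\Bigl\{\sum_j\phi_j(d_j) : d\text{ is feasible}\Bigr\}. \label{V}
\end{equation}

Condition (\ref{old}) says that $D\neq\{0\}$. This does not ensure that a nonzero exchange is feasible.

\begin{example}\label{counter}
Take the hub with $k=\ell=2$, and let $u_j(q_j)=\sqrt{q_{1j}q_{2j}}$, $p_1=(1,2)$, $p_2=(1,3)$, $w_1=2/3$ and $w_2=3/4$. Then $\bar q_1=(1/3,1/6)$, $\bar q_2=(3/8,1/8)$ and $N(G)+\chi(G)=5$. All hypotheses of \cite[Theorem 3.1]{XX} hold. However, every exchange has the form $d_1=-d_2=(r,-r)$, so $p_1\cdot d_1=-r$ and $p_2\cdot d_2=2r$. By Lemma \ref{basic}, only $r=0$ is feasible. Hence $\V(G)=0$, and the same is true for all nearby prices. The step that fails in \cite{XX} is Corollary 3.1(2): a convex set can meet a polytope in just one relatively interior point.
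\end{example}

\subsection{Transport Structures and Markets}\label{structures}

At each vertex other than a source, choose one incoming edge and call it \textit{main}. Following main edges backwards from $v$ gives a directed curve $\pi(v)$ from some source $x_{i(v)}$ to $v$. The edges that are not main will be called \textit{markets}. Let $M$ be the set of markets and put
\[
M_j=\{e\in M: j\in J(e)\},\qquad h_e=\mathbf 1_{i(e^-)}-\mathbf 1_{i(e^+)}\quad(e\in M).
\]
The goods $i(e^-)$ and $i(e^+)$ are different, because otherwise one source would have two curves to $e^+$. Finally, let $H_j$ be the space of vectors in $\R^k$ that are supported on $I_j$ and have coordinate sum zero.

\begin{proposition}\label{normal}
We have $|M|=k-\chi(G)$, and $\{h_e:e\in M_j\}$ is a basis of $H_j$. A matrix $d$ is an exchange if and only if
\begin{equation}
d_j=\sum_{e\in M_j}z_{ej}h_e\ \text{ for all }j,\qquad\text{with}\quad \sum_{j\in J(e)}z_{ej}=0\ \text{ for all }e\in M. \label{clear}
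\end{equation}
\end{proposition}

\begin{proof}
There are $|V(G)|-k$ main edges, so $|M|=k-\chi(G)$. Consider the vertices $v$ with $j\in J(v)$, say $n$ in number, and the edges entering them. Each of these vertices except $y_j$ is the tail of exactly one of these edges. Thus there are $n-1$ such edges, and $n-|I_j|$ of them are main. Hence $|M_j|=|I_j|-1=\dim H_j$.

For $e\in M$, let $\omega_e$ be the chain $\pi(e^-)+e-\pi(e^+)$. The only market occurring in $\omega_e$ is $e$, so these chains are linearly independent. If $j\in J(e)$, the routes of the goods $i(e^-)$ and $i(e^+)$ to $y_j$ coincide after $e^+$. Therefore the linear map $h\mapsto\sum_ih_ig_{ij}$ on $H_j$ sends $h_e$ to $\omega_e$. It follows that the $h_e$ with $e\in M_j$ are independent, and so form a basis.

If $d\in D$, the coefficient of the edge entering $y_j$ shows that $d_j\in H_j$. For any matrix with columns $d_j=\sum_{e\in M_j}z_{ej}h_e$ we have
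\[
\sum_{i,j}d_{ij}g_{ij}=\sum_{e\in M}\Bigl(\sum_{j\in J(e)}z_{ej}\Bigr)\omega_e ,
\]
and this vanishes exactly under the conditions in (\ref{clear}).
\end{proof}

From now on we identify an exchange with its coordinates $z$. We write $z_j=(z_{ej})_{e\in M}$, with $z_{ej}=0$ for $e\notin M_j$. Counting equations recovers the formula of \cite[Proposition 3.2]{XX}:
\begin{equation}
\dim D=\sum_{e\in M}(|J(e)|-1)=N(G)+\chi(G)-k-\ell. \label{dim}
\end{equation}

A first consequence needs neither differentiability nor interiority. It is the network analogue of the bounds by the number of commodities in \cite{madden} and \cite{GJPW}.

\begin{corollary}\label{cara}
In any economy, $\V(G)>0$ if and only if some feasible exchange with at most $k-\chi(G)+1$ participants has positive total gain. This bound is attained for every $k\ge2$.
\end{corollary}

\begin{proof}
Only necessity needs proof. Let $z$ be feasible and let consumer $j_0$ gain strictly. Since $-z_{j_0}=\sum_{j\ne j_0}z_j$ in $\R^M$, Carath\'eodory's theorem for cones gives $r_j\ge0$ with $r_{j_0}=1$ and $\sum_jr_jz_j=0$, at most $|M|+1$ of them nonzero. Divide all $r_j$ by their maximum. By concavity of the utilities, the exchange $(r_jz_j)_j$ is feasible and $j_0$ still gains strictly.

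For sharpness take the hub with $\ell=k$, so that the bound is $k$. With indices modulo $k$, let $u_j(q_j)=\sum_iq_{ij}+q_{jj}+2q_{j+1,j}$, $w_j=1$, $p_{jj}=1$, and $p_{ij}=4$ for $i\ne j$. Then $\bar q_j=\mathbf 1_j$, and giving each consumer $j$ the bundle $\mathbf 1_{j+1}$ helps everybody. A participant $j$ in a feasible exchange must receive some of good $j+1$, so $j+1$ participates as well.
\end{proof}

\begin{definition}
The \textit{market graph} $B$ is the bipartite graph whose vertices are the markets and the consumers, with an edge $ej$ whenever $j\in J(e)$. Let $c(G)$ be its number of components. Let $\theta(G)$ be the largest number of consumers on a chordless cycle of $B$, with $\theta(G)=2$ if $B$ is a forest.
\end{definition}

A vertex $v$ of in-degree $n\geq1$ contributes $n-1$ markets, each adjacent to $J(v)$. So $B$ does not depend, up to isomorphism, on the choice of main edges. It has $N(G)-\ell$ edges and $k-\chi(G)+\ell$ vertices. Hence \textit{the number $\beta(G)$ in (\ref{beta}) is the cycle rank of $B$}. In particular $\beta(G)\ge0$, with equality exactly when $B$ is a forest.

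\begin{proposition}\label{theta}
If $G$ is cycle-free, or if $k\le3$, then $\theta(G)=2$.
\end{proposition}

\begin{proof}
Suppose that $j_1,e_1,\dots,j_t,e_t$ is a chordless cycle with $t\ge3$. Then
\begin{equation}
J(e_s)\cap\{j_1,\dots,j_t\}=\{j_s,j_{s+1}\}\quad\text{for all }s. \label{induced}
\end{equation}
If a good $i$ belonged to both $I(e_1^+)$ and $I(e_2^+)$, both vertices would lie on $g_{ij_2}$. The sets $J(e_1)$ and $J(e_2)$ would then be nested, contrary to (\ref{induced}). Since $I(e_1^+)$ and $I(e_2^+)$ each contain at least two goods, $k\ge4$.

Next let $v_s$ be the last common vertex of the directed curves from $e_s^+$ to $y_{j_s}$ and to $y_{j_{s+1}}$. Their parts after $v_s$ form a simple undirected path $P_s$ from $y_{j_s}$ to $y_{j_{s+1}}$. If $v_1$ lay on $P_s$ with $s\ne1$, then $j_1,j_2\in J(e_s)$, again contrary to (\ref{induced}). So the closed walk $P_1\cdots P_t$ uses an edge at $v_1$ exactly once. This cannot happen in a forest.
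\end{proof}

\begin{example}\label{four}
Let $k=4$ and let $\ell\ge4$ be even. Take junctions $v_1,\dots,v_\ell$ in general position in $\R^3$. Join $x_1,x_2$ to $v_s$ for odd $s$, and $x_3,x_4$ to $v_s$ for even $s$. Join $v_s$ to $y_s$ and $y_{s+1}$, with indices modulo $\ell$. Each good reaches each consumer by exactly one route. The market graph is one cycle through all the consumers, together with a pendant market at each consumer. Thus $\theta(G)=\ell$ and $\beta(G)=1$.
\end{example}

\subsection{Preferences and Profitable Exchanges}

\begin{definition}
An economy is \textit{regular} on $G$ if, for every $j$, we have $\bar q_{ij}>0$ for all $i\in I_j$, and $u_j$ is differentiable at $\bar q_j$ as a function of these coordinates. Its preferences are \textit{strictly convex} if
\[
u_j(\bar q_j+h/2)>u_j(\bar q_j)
\]
whenever $0\ne h\in H_j$, $\bar q_j+h\ge0$ and $u_j(\bar q_j+h)\ge u_j(\bar q_j)$.
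\end{definition}

Regularity is weaker than the hypotheses of \cite[Theorem 3.2]{XX}, which force all $k\ell$ routes to exist. Its positivity requirement says that $\bar q$ is relatively interior in the set of compatible plans. Indeed, a compatible plan that is positive on every route always exists: split each good at every vertex in proportion to the outgoing weights. Strict convexity in our sense follows from the concavity hypothesis of \cite[Theorem 3.1]{XX}, because different bundles of equal mass are not collinear.

\begin{example}\label{CD}
Let $\bar q$ be a compatible plan that is positive on every route, and let $p$ be any positive price matrix. Put
\[
w_j=p_j\cdot\bar q_j,\qquad u_j(q_j)=\prod_{i\in I_j}q_{ij}^{\,p_{ij}\bar q_{ij}/w_j}.
\]
These Cobb--Douglas consumers demand $\bar q$. So every price matrix occurs in a regular economy on $G$ with strictly convex preferences.
\end{example}

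Call an exchange $d$ \textit{profitable} if $d\ne0$ and $p_j\cdot d_j>0$ for each participant $j$.

\begin{lemma}\label{first}
If the economy is regular and $d$ is profitable, then for small $\varepsilon>0$ the exchange $\varepsilon d$ is feasible and all its participants gain strictly. If preferences are strictly convex, every nonzero feasible exchange is profitable.
\end{lemma}

\begin{proof}
Since $w_j>0$, the Kuhn--Tucker theorem gives $\nu_j\ge0$ such that $\bar q_j$ maximizes $u_j(q_j)-\nu_jp_j\cdot q_j$ on $\R^k_+$. As $u_j$ has no maximum, $\nu_j>0$. Under regularity, $\partial_iu_j(\bar q_j)=\nu_jp_{ij}$ for $i\in I_j$. Hence $\bar q+\varepsilon d\ge0$ for small $\varepsilon$, and
\[
u_j(\bar q_j+\varepsilon d_j)=u_j(\bar q_j)+\varepsilon\nu_j\,p_j\cdot d_j+o(\varepsilon).
\]
This proves the first claim. For the second, Lemma \ref{basic} gives $0<\phi_j(d_j/2)\le p_j\cdot d_j/2$ for each participant.
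\end{proof}

\subsection{Prices and Profitable Rings}

\begin{definition}
A \textit{swap} is a quadruple $(i,i';j,j')$ with $i\ne i'$ and $j\ne j'$ such that $i,i'\in I(v)$ and $j,j'\in J(v)$ for some vertex $v$. A \textit{ring} of length $t\ge2$ consists of distinct consumers $j_1,\dots,j_t$ and swaps $(i_s,i_s';j_s,j_{s+1})$ for $1\le s\le t$, where $j_{t+1}=j_1$. The ring is \textit{profitable} if (\ref{ring}) holds.
\end{definition}

The condition defining a swap is that $g_{ij'}$ and $g_{i'j}$ share a vertex, as in \cite{XX}. It implies $g_{ij}+g_{i'j'}=g_{ij'}+g_{i'j}$. Thus giving $\mathbf 1_i-\mathbf 1_{i'}$ to $j$ and its negative to $j'$ is an exchange. Two consumers have a swap exactly when they share a market, because a vertex with $|I(v)|\ge2$ lies at or downstream of a vertex of in-degree at least two.

Label the edges of $B$ by the price differences
\begin{equation}
a_{ej}=p_j\cdot h_e,\qquad\text{so that}\qquad p_j\cdot d_j=a_j\cdot z_j:=\sum_{e\in M_j}a_{ej}z_{ej}. \label{labels}
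\end{equation}
By Proposition \ref{normal}, the linear map $p\mapsto a$ is onto $\R^{E(B)}$. Adding a constant to all prices does not change $a$, so every labeling comes from positive prices. Put
\begin{equation}
Z=\bigl\{(\tau_e\mu_j)_{ej\in E(B)} : \tau\in\R^M,\ \mu\in(0,1]^\ell\bigr\}. \label{Z}
\end{equation}
By rescaling, allowing all positive $\mu_j$ gives the same set.

A \textit{conflict} is a pair of consumers $j,j'$ sharing a market $e$ with $a_{ej}a_{ej'}<0$. A cycle $j_1,e_1,\dots,j_t,e_t$ of $B$ is \textit{balanced} if
\[
\prod_s|a_{e_sj_s}|=\prod_s|a_{e_sj_{s+1}}|.
\]
On a subgraph with nonzero labels and only balanced cycles, we can write
\begin{equation}
|a_{ej}|=\tau_e\mu_j\quad\text{with }\tau_e,\mu_j>0. \label{factor}
\end{equation}
To do so, solve these equations on a spanning forest. Each remaining equation then follows from the balance of a fundamental cycle.

\begin{proposition}\label{core}
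For a set $T$ of consumers, the following are equivalent.
\begin{enumerate}
\item There is a profitable ring whose consumers lie in $T$.
\item There is a profitable exchange whose participants lie in $T$.
\item There is a conflict, or an unbalanced chordless cycle of $B$, whose consumers lie in $T$.
\end{enumerate}
If they fail, every cycle of $B$ whose consumers lie in $T$ is balanced.
\end{proposition}

\begin{proof}
We first show that if (3) fails, all cycles with consumers in $T$ are balanced. Use induction on the length. A chord $f$ divides a cycle into two paths $P_1,P_2$ of odd length. Let $X_r$ and $Y_r$ be the products of the absolute labels in the odd and in the even positions of $P_r$. The shorter cycles $P_r+f$ are balanced, so $X_r=|a_f|Y_r$. Hence $X_1Y_2=Y_1X_2$, which is the balance of the original cycle.

(1)$\Rightarrow$(2). Put $\alpha_s=p_{i_sj_s}-p_{i_s'j_s}$ and $\gamma_s=p_{i_sj_{s+1}}-p_{i_s'j_{s+1}}$. By (\ref{ring}), all $\alpha_s$ are positive, and there is $\eta>0$ with $\prod_s(\gamma_s^++\eta)=\prod_s\alpha_s$. So the cyclic system
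\[
r_{s+1}\alpha_{s+1}=r_s(\gamma_s^++\eta)
\]
has a positive solution. For each $s$, give $r_s(\mathbf 1_{i_s}-\mathbf 1_{i_s'})$ to $j_s$ and its negative to $j_{s+1}$. The sum $d$ of these exchanges satisfies
\[
p_{j_{s+1}}\cdot d_{j_{s+1}}=r_{s+1}\alpha_{s+1}-r_s\gamma_s\ge r_s\eta>0 .
\]

(2)$\Rightarrow$(3). Let $z$ be profitable and suppose that (3) fails. We may shrink $T$ to the set of participants. Since there is no conflict, each market has a sign $\sigma_e\in\{\pm1\}$ with $a_{ej}=\sigma_e|a_{ej}|$ for all $j\in J(e)\cap T$.

Form a directed graph on $T$ and the markets adjacent to $T$. For $j\in J(e)\cap T$, always draw the arc $e\to j$, and draw the arc $j\to e$ if $a_{ej}\ne0$. Choose a strongly connected component $C$ with no outgoing arc. If a market $e$ lies in $C$, so does all of $J(e)\cap T$. In particular $C$ contains a consumer. If $j\in C$ and $e\in M_j\setminus C$, then $a_{ej}=0$.

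We claim that $a_{ej}\ne0$ for every edge $ej$ of $B$ with both ends in $C$. Otherwise a shortest directed path from $j$ to $e$ has length at least three. Write it as
\[
j=j_1\to e_1\to j_2\to\dots\to j_t\to e_t=e .
\]
Together with the edge $ej$ it forms a cycle of $B$ with $\prod_s|a_{e_sj_s}|>0=\prod_s|a_{e_sj_{s+1}}|$. This contradicts balance and proves the claim.

Hence (\ref{factor}) holds on $C$. By (\ref{clear}),
\[
\sum_{j\in C\cap T}\frac{a_j\cdot z_j}{\mu_j}=\sum_{e\in C\cap M}\sigma_e\tau_e\sum_{j\in J(e)\cap T}z_{ej}=0 .
\]
But every term on the left is positive, a contradiction.

(3)$\Rightarrow$(1). A conflict gives a swap $(i,i';j,j')$ with $p_{ij}>p_{i'j}$ and $p_{ij'}<p_{i'j'}$. Together with $(i',i;j',j)$ it forms a ring for which the left side of (\ref{ring}) is positive and the right side is zero. Given an unbalanced cycle, orient it so that $\prod_s|a_{e_sj_s}|>\prod_s|a_{e_sj_{s+1}}|$. Let $i_s,i_s'$ be the two goods in $h_{e_s}$, ordered so that $\alpha_s=|a_{e_sj_s}|$. Then $\gamma_s^+\le|a_{e_sj_{s+1}}|$, and (\ref{ring}) follows.
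\end{proof}

We say that the prices have \textit{no ties} if, for each $j$, the numbers $p_{ij}$ with $i\in I_j$ are distinct. We can now prove the exact form of the price criterion.

\begin{theorem}\label{main}
Let the economy be regular on $G$.
\begin{enumerate}
\item If there is a profitable ring, then $\V(G)>0$.
\item Suppose that preferences are strictly convex or that prices have no ties. Then $\V(G)>0$ if and only if there is a profitable ring of length at most $\theta(G)$. When there are no ties, this is also equivalent to $a\notin Z$.
\item The bound on the length is exact: whenever $\theta(G)\ge3$, there are prices for which the shortest profitable ring has length $\theta(G)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) follows from Proposition \ref{core} and Lemma \ref{first}.

For (2), note first that if a profitable ring exists, there is a conflict or an unbalanced chordless cycle. Applying Proposition \ref{core} to its set of consumers gives a profitable ring of length at most $\theta(G)$. Now suppose that there is no profitable ring. If preferences are strictly convex, Proposition \ref{core} and Lemma \ref{first} show that only the zero exchange is feasible, so $\V(G)=0$. If there are no ties, all labels are nonzero, their sign is constant at each market, and all cycles are balanced. By (\ref{factor}), $a\in Z$.

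It remains to see that $a\in Z$ implies $\V(G)=0$. If $a_{ej}=\tau_e\mu_j$ and $d$ is feasible, then
\[
0\le\sum_j\frac{\phi_j(d_j)}{\mu_j}\le\sum_j\frac{a_j\cdot z_j}{\mu_j}=\sum_e\tau_e\sum_jz_{ej}=0,
\]
so all gains vanish.

For (3), take a chordless cycle $C$ with $\theta(G)$ consumers. Choose prices whose labels are $2$ on one edge of $C$, $1$ on its other edges, and $0$ elsewhere. There is no conflict, and $C$ is unbalanced. Any unbalanced cycle has a perfect matching with nonzero labels, so its vertices lie on $C$. Since $C$ is chordless, that cycle is $C$. By Proposition \ref{core}, there is a profitable ring on the consumers of $C$, and every profitable ring contains all of them.
\end{proof}

\begin{remark}
The price criterion of \cite{XX} is the case of (1) in which $t=2$ and the two swaps involve the same pair of goods. By (2) and Example \ref{CD}, no condition on $G$ and $p$ weaker than the existence of a profitable ring can guarantee a positive value in all regular economies.

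The extra hypothesis in (2) cannot be omitted. On the hub with $p_1=(1,1)$ and $p_2=(1,2)$ there is no profitable ring. Yet for the linear utilities $u_j(q_j)=p_j\cdot q_j$ and a positive plan $\bar q$, a swap helps consumer 2 and leaves consumer 1 indifferent.
\end{remark}

Long rings can be necessary even without ties. In Example \ref{four}, take $p_1=(1,2,3,5)$ and $p_j=(1,2,3,4)$ for $j\ge2$, with Cobb--Douglas utilities. There is no conflict, and the only cycle of $B$ is unbalanced. So $\V(G)>0$, but every nonzero feasible exchange involves all $\ell$ consumers. On cycle-free paths, the usual setting of ramified transportation, the test is much simpler.

\begin{corollary}\label{tree}
Let $G$ be cycle-free, and assume the hypotheses of Theorem \ref{main}(2). For consumers $j\ne j'$, let $P_{jj'}$ be the orthogonal projection onto $H_j\cap H_{j'}$, which restricts a vector to $I_j\cap I_{j'}$ and subtracts its mean there. Then $\V(G)=0$ if and only if, for all $j\ne j'$, one of the vectors $P_{jj'}p_j$ and $P_{jj'}p_{j'}$ is a nonnegative multiple of the other.
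\end{corollary}

\begin{proof}
A chain in a forest is determined by its boundary, so $g_{ij}-g_{ij'}$ is the same for all $i\in I_j\cap I_{j'}$. Hence the exchanges between $j$ and $j'$ alone are exactly those with $d_j=-d_{j'}=h\in H_j\cap H_{j'}$. Such an exchange is profitable when $p_j\cdot h>0>p_{j'}\cdot h$. A vector $h$ with this property exists exactly when neither projection is a nonnegative multiple of the other. Now apply Propositions \ref{theta} and \ref{core} and Theorem \ref{main}.
\end{proof}

We turn to the dimension criterion. Fix the directed graph underlying $G$. A \textit{regular family} assigns to each price matrix $p$ in a given set a regular economy with these prices, the edge weights being those induced by its initial plan. Example \ref{CD} gives such a family on any $G$. When all $k\ell$ routes exist, so does any fixed choice of wealths and of Cobb--Douglas utilities with positive exponents.

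\begin{theorem}\label{threshold}
Consider any regular family on $G$ defined for all positive prices.
\begin{enumerate}
\item The prices without ties at which $\V(G)=0$ form a nonempty smooth submanifold of $\R_{++}^{k\times\ell}$ of codimension $\beta(G)$. In particular, $\V(G)>0$ for almost all prices if and only if
\[
k+2\ell-c(G)<N(G)+\chi(G).
\]
\item If the $p_{ij}$ are independent with a common atomless law on $(0,\infty)$, then
\[
\mathbb P\bigl(\V(G)>0\bigr)=
\begin{cases}
1,&\beta(G)>0,\\
1-2^{\,k+\ell-N(G)-\chi(G)},&\beta(G)=0.
\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Without ties, all labels are nonzero, and $\V(G)=0$ is equivalent to $a\in Z$. An open orthant of $\R^{E(B)}$ meets $Z$ only if its signs are constant at each market. In such an orthant, $a\in Z$ says that $\log|a_{ej}|$ is the sum of a function of $e$ and a function of $j$. Arrays of this form make up a linear space of dimension $|V(B)|-c(G)$, that is, of codimension $\beta(G)$. Since $p\mapsto a$ is linear and onto, the set in (1) is a submanifold of the same codimension. It contains the matrix with all columns equal to $(1,2,\dots,k)$.

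In (2) there are almost surely no ties. If $\beta(G)>0$, fix a cycle of $B$. After squaring, its balance is a nontrivial polynomial equation in $a$, and hence in $p$. By Fubini's theorem, such an equation has probability zero under a product of atomless laws. So $a\notin Z$ almost surely.

If $\beta(G)=0$, then $B$ is a forest, and almost surely $\V(G)=0$ is equivalent to the absence of conflicts. Call a market shared if $|J(e)|\ge2$. We claim that for distinct shared markets $e,f\in M_j$, the vectors $h_e$ and $h_f$ have disjoint supports. A common good $i$ would put both $e^+$ and $f^+$ on $g_{ij}$. Then $J(e)$ and $J(f)$ would be nested, and $B$ would contain a $4$-cycle. This proves the claim.

Thus the labels at shared markets are differences of disjoint pairs of prices, and their signs are independent and uniform. The probability that there is no conflict is $\prod_e2^{1-|J(e)|}$, and (\ref{dim}) completes the proof.
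\end{proof}

For a cycle-free path, $\beta(G)>0$ means that some two consumers can be reached by three common goods. Indeed, by Proposition \ref{theta}, $B$ has a cycle exactly when two consumers $j,j'$ share two markets. The number of markets they share is the dimension of the space of exchanges between them. By the proof of Corollary \ref{tree}, this is $(|I_j\cap I_{j'}|-1)^+$.

In summary, for the random prices of Theorem \ref{threshold}, condition (\ref{old}) gives a positive exchange value with probability at least $1/2$. Probability one requires the stronger condition (\ref{beta}). For given prices, the question is settled by the rings of length at most $\theta(G)$.

\section{The Size Of The Exchange Value}

A planner who weighs exchange value against transportation cost, as proposed in \cite[Section 4]{XX}, needs to know its size. This depends on the curvature of preferences. In this section $\ell\ge2$, the economy is regular, and norms are Euclidean. We assume that there are constants $\kappa_1,\kappa_2,r,R>0$ with $|a|\le R$ such that, for every $j$ and every $h=\sum_{e\in M_j}z_{ej}h_e$,
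\begin{equation}
\begin{aligned}
&\phi_j(h)\le a_j\cdot z_j-\kappa_1|z_j|^2&&\text{if }\bar q_j+h\ge0,\\
&\bar q_j+h\ge0\ \text{ and }\ \phi_j(h)\ge a_j\cdot z_j-\kappa_2|z_j|^2&&\text{if }|z_j|\le r.
\end{aligned}\label{Q}
\end{equation}

Both classes of utilities singled out in \cite{XX}, Cobb--Douglas and constant elasticity of substitution, satisfy (\ref{Q}), and so do those of Example \ref{CD}. To see this, let $U_j$ be the power of $u_j$ that is homogeneous of degree one. Then $\phi_j(h)=w_j\bigl(U_j(\bar q_j+h)/U_j(\bar q_j)-1\bigr)$. This function is concave, and it is smooth near $0$ in $H_j$ with derivative $p_j\cdot h$. Its second derivative at $0$ in the direction $h$ is a negative multiple of the variance of $(h_i/\bar q_{ij})_{i\in I_j}$ with respect to the budget shares. The variance is positive for $0\ne h\in H_j$. Taylor's theorem gives (\ref{Q}) near $0$. Concavity extends the upper bound, with a smaller $\kappa_1$, to the bounded set of admissible $h$. The constants are uniform when prices, wealths and utility parameters range over compact subsets of their open domains.

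Define
\[
\Delta(a)=\inf_{\tau\in\R^M,\ \mu\in(0,1]^\ell}\ \sum_{ej\in E(B)}\frac{(a_{ej}-\tau_e\mu_j)^2}{\mu_j},\qquad \delta(a)=\operatorname{dist}(a,Z).
\]
Both depend only on the graph and the prices, and $\Delta\ge\delta^2$. We compare (\ref{V}) with the quadratic problem
\begin{equation}
W(a)=\max\Bigl\{\sum_jf_j(z) : z\in D,\ f_j(z)\ge0\text{ for all }j\Bigr\},\qquad f_j(z)=a_j\cdot z_j-|z_j|^2. \label{W}
\end{equation}

\begin{lemma}\label{dual}
$W(a)=\Delta(a)/4$.
\end{lemma}

\begin{proof}
For $\lambda\in[1,\infty)^\ell$, Lagrange multipliers for the linear constraints (\ref{clear}) give
\[
\max_{z\in D}\sum_j\lambda_jf_j(z)=\min_{\tau}\sum_{ej\in E(B)}\frac{(\lambda_ja_{ej}-\tau_e)^2}{4\lambda_j}.
\]
The left side is at least $W(a)$. With $\mu_j=1/\lambda_j$, the infimum of the right side over $\lambda$ is $\Delta(a)/4$. Thus $W\le\Delta/4$.

For the converse, put
\[
\Phi_n(z)=\min_{\lambda\in[1,n]^\ell}\sum_j\lambda_jf_j(z)=\sum_jf_j(z)-(n-1)\sum_j(-f_j(z))^+ .
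\]
The function $\sum_j\lambda_jf_j(z)$ is continuous, linear in $\lambda$ and concave in $z$, and $[1,n]^\ell$ is compact. So the minimax theorem \cite{sion} allows us to interchange the minimum and the maximum, which gives $\Delta/4\le\max_D\Phi_n$. A maximizer $z^n$ has $\Phi_n(z^n)\ge0$. Hence it lies in the compact set $\{\sum_jf_j\ge0\}$, and $\sum_j(-f_j(z^n))^+=O(1/n)$. Any limit point $z$ is therefore admissible in (\ref{W}) and satisfies $\sum_jf_j(z)\ge\Delta/4$.
\end{proof}

\begin{theorem}\label{size}
Assume (\ref{Q}) and let $L=\max(\kappa_2,R/r)$. Then
\[
\frac{\Delta(a)}{4L}\le\V(G)\le\frac{\Delta(a)}{4\kappa_1}.
\]
\end{theorem}

\begin{proof}
If $d$ is feasible with coordinates $z$, then $0\le\phi_j(d_j)\le f_j(\kappa_1z)/\kappa_1$. So $\kappa_1z$ is admissible in (\ref{W}), and $\V(G)\le W/\kappa_1$. Conversely, a maximizer $z$ in (\ref{W}) has $|z_j|\le|a_j|\le R$. By (\ref{Q}), the exchange $z/L$ keeps all bundles nonnegative and gives consumer $j$ a gain of at least $f_j(z)/L\geq0$. Hence $\V(G)\ge W/L$. Now apply Lemma \ref{dual}.
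\end{proof}

Next we compare the value with the distance $\delta$. Repeated halving of an exponent is a known feature of error bounds for convex quadratic inequalities without a Slater point \cite{WP}. Here the number of halvings is controlled by the number of consumers, with a constant that is uniform in the prices.

\begin{theorem}\label{holder}
We have $\delta(a)=0$ if and only if there is no profitable ring. Under (\ref{Q}),
\[
\frac{\delta(a)^2}{4L}\le\V(G)\le \frac{C}{\kappa_1}\,\delta(a)^{2^{2-\ell}},
\]
where $C$ depends only on $\ell$ and $R$. For each $\ell\ge2$, neither exponent can be improved, even on a fixed cycle-free path with Cobb--Douglas consumers.
\end{theorem}

\begin{proof}
We first prove that $|a|\le R$ implies
\begin{equation}
W(a)\le C\,\delta(a)^{2^{2-\ell}}. \label{upper}
\end{equation}
Since $0\in Z$, we have $\delta(a)\le R$. Fix $\eta\in(\delta(a),2R]$ and choose $b=(\tau_e\mu_j)\in Z$ with $|a-b|\le\eta$. Then $|b|\le3R$. Number the consumers so that $\mu_1\le\dots\le\mu_\ell$. If $z$ is admissible in (\ref{W}), then $|z_j|^2\le b_j\cdot z_j+\eta|z_j|$, and so
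\begin{equation}
|z_j|^2\le\eta^2+2\,b_j\cdot z_j . \label{step1}
\end{equation}

Fix $s$, and let $M'$ be the set of markets adjacent to some consumer $j\ge s$. For such a pair, $|\mu_s\tau_e|\le|b_{ej}|$. Hence the vector $(\mu_s\tau_e)_{e\in M'}$ has norm at most $3R$. By (\ref{clear}),
\[
\sum_{j\ge s}\frac{\mu_s}{\mu_j}\,b_j\cdot z_j=\sum_{e\in M'}\mu_s\tau_e\sum_{j\ge s}z_{ej}=-\sum_{e\in M'}\mu_s\tau_e\sum_{j<s}z_{ej}\le3R\sum_{j<s}|z_j|.
\]
By (\ref{step1}), each term on the left is at least $-\eta^2/2$. Therefore
\begin{equation}
b_s\cdot z_s\le\frac{\ell\eta^2}{2}+3R\sum_{j<s}|z_j|. \label{step2}
\end{equation}
Since $\eta\le2R$, induction on $s$ in (\ref{step1}) and (\ref{step2}) shows that $b_s\cdot z_s$ and $|z_s|^2$ are both at most $C_s\eta^{2^{2-s}}$, with $C_s$ depending only on $\ell$ and $R$. Also $f_s(z)\le b_s\cdot z_s+\eta^2/4$. Summing over $s$ and letting $\eta\downarrow\delta(a)$ gives (\ref{upper}).

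The two bounds on $\V(G)$ now follow from Theorem \ref{size}, Lemma \ref{dual} and $\Delta\ge\delta^2$. We also see that $\delta(a)>0$ exactly when $W(a)>0$. A nonzero admissible point of (\ref{W}) is a profitable exchange, and a small positive multiple of a profitable exchange is admissible with positive value. So Proposition \ref{core} gives the first assertion.

For sharpness take $k=2(\ell-1)$. For $1\le s<\ell$, join $x_{2s-1}$ and $x_{2s}$ to a junction $v_s$, and join $v_s$ to $y_s$ and $y_{s+1}$. Both $G$ and $B$ are trees. Let $e_s$ be the market at $v_s$. For $0<\eta\le1/2$, set
\[
a_{e_1,1}=-\eta,\qquad a_{e_s,s+1}=1\quad(1\le s<\ell),
\]
and let all other labels be zero. There is a conflict at $e_1$, which disappears when $\eta$ is replaced by $0$. By the first assertion, $0<\delta(a)\le\eta$.

Put $r_1=\eta$ and $r_s=\sqrt{r_{s-1}/2}$, so that all $r_s\le1/2$. Let $z_{e_s,s+1}=r_s=-z_{e_s,s}$, with all other coordinates zero. Then $f_1(z)=0$, and $f_s(z)=r_{s-1}/2-r_{s-1}^2\ge0$ for $1<s<\ell$. Moreover
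\[
f_\ell(z)=r_{\ell-1}-r_{\ell-1}^2\ge\frac{r_{\ell-1}}2=\frac14(2\eta)^{2^{2-\ell}}.
\]
Thus $W(a)\ge\frac14\delta(a)^{2^{2-\ell}}$ while $\delta(a)\to0$ as $\eta\to0$. On the other hand, for fixed $\eta$ and $0<t\le1$ we have $W(ta)=t^2W(a)$ and $\delta(ta)=t\delta(a)$.

All these labels come from a compact set of positive prices. Realize them by Example \ref{CD} with a fixed plan $\bar q$. Then (\ref{Q}) holds with uniform constants, so $\V(G)$ is comparable to $W$. Hence both exponents are optimal.
\end{proof}

Finally, the invariant $\beta(G)$ determines how rarely the exchange value is small.

\begin{theorem}\label{small}
Let $p$ be uniformly distributed on $[p_-,p_+]^{k\times\ell}$, where $0<p_-<p_+$. Consider a regular family on this cube that satisfies (\ref{Q}) with uniform constants. Then there are $C_1,C_2>0$ such that
\[
C_1\,\varepsilon^{\beta(G)/2}\le\mathbb P\bigl(\V(G)\le\varepsilon\bigr)\le C_2\,\varepsilon^{\beta(G)/2}\qquad(0<\varepsilon\le1).
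\]
If the event is not measurable, the bounds hold for its inner and outer probabilities.
\end{theorem}

\begin{proof}
Write $\beta=\beta(G)$. The map $p\mapsto a$ is linear and onto, and it sends the center of the cube to $0$. So $a$ has a bounded density, supported in $|a|\le R$ and bounded below on a neighborhood $\mathcal U$ of $0$. A spanning forest of $B$, meaning a spanning tree in each component, omits exactly $\beta$ edges.

We begin with the upper bound. If $\V(G)\le\varepsilon$, Theorem \ref{holder} gives $b\in Z$ with $|a-b|\le\eta:=3\sqrt{L\varepsilon}$. We may assume that all labels $a_f$ are nonzero. Choose a spanning forest $F$ that maximizes $\sum_{f\in F}|a_f|$. An edge $f\notin F$ then has the smallest absolute label on its fundamental cycle $C_f$, which has at most $2\ell$ edges. Put
\[
\hat a_f=a_f\prod_{f'\in C_f}a_{f'}^{\pm1},
\]
where the exponents alternate around $C_f$ and $f$ has exponent $-1$. This number depends only on the labels on $F$.

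Suppose that $|a_f|\ge4\ell\eta$. On $C_f$, each ratio $b_{f'}/a_{f'}$ lies within $\eta/|a_f|\le1/(4\ell)$ of $1$. The alternating product of the $b_{f'}$ equals $1$, because $b\in Z$. Hence $\hat a_f/a_f>0$ and
\[
\bigl|\log(\hat a_f/a_f)\bigr|\le\frac{4\ell\eta}{|a_f|}\le1,\qquad\text{so}\qquad|\hat a_f-a_f|\le8\ell\eta .
\]
Thus, given the labels on $F$, each of the other $\beta$ labels lies within $4\ell\eta$ of $0$ or within $8\ell\eta$ of $\hat a_f$. By Fubini's theorem, the corresponding set has volume at most $(2R)^{|F|}(24\ell\eta)^\beta$. Summing over the finitely many forests proves the upper bound.

For the lower bound, fix a spanning forest $F$ and small numbers $\rho,\zeta>0$. Let the labels on $F$ range over $[\rho,2\rho]$. Solve $a_{ej}=\tau_e\mu_j$ on $F$, with $\mu_j>0$ and $\max_j\mu_j=1$ in each component. If two consumers are adjacent in $F$ to the same market, their values of $\mu$ differ by a factor of at most $2$. So $\mu_j\ge2^{-\ell}$ and $0<\tau_e\le2^{\ell+1}\rho$. Let each remaining label range within $\zeta\sqrt\varepsilon$ of $\tau_e\mu_j$.

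The resulting set of labelings has volume $\rho^{|F|}(2\zeta\sqrt\varepsilon)^\beta$, and on it $\Delta(a)\le2^\ell\beta\zeta^2\varepsilon$. Choose $\rho$ and $\zeta$, independently of $\varepsilon$, so small that this set lies in $\mathcal U$ and $2^\ell\beta\zeta^2\le4\kappa_1$. By Theorem \ref{size}, $\V(G)\le\varepsilon$ on this set, which proves the lower bound.
\end{proof}

\begin{example}
On the hub with $k,\ell\ge2$ we have $N(G)=k\ell$ and $\chi(G)=c(G)=1$, so $\beta(G)=(k-2)(\ell-1)$. Fix Cobb--Douglas consumers and draw the prices uniformly from a cube. With two goods, the exchange value is zero with probability $2^{1-\ell}$. With three or more goods, it is almost surely positive, and the probability that it is at most $\varepsilon$ has order $\varepsilon^{(k-2)(\ell-1)/2}$.
\end{example}

\end{document}
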